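# A Short Proof that Entropy-based Lumping of Nominal Covariates is NP-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

The levels of a nominal covariate can be merged into lumps, with rules on which levels may be combined and a minimum number of observations per lump. Koning states that deciding whether such a lumping can reach a target entropy is NP-complete. A short proof is given for the problem as posed there, with the sample listed in the input and the target written as the logarithm of a rational number. Membership in NP is one comparison of integers. Hardness follows by adding isolated vertices to a graph colouring instance, without calculating any entropy. The same argument shows that deciding whether any valid lumping exists is NP-complete.

## Contents

1 Introduction
2 Theoretical Background
3 The Unsupervised Problem
4 Conclusion
References
A Variations

## 1 Introduction

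A level with few observations gives an unreliable regression coefficient. Koning [Kon26] proposes to merge levels until each resulting lump has at least $q$ observations, retaining as much entropy as possible. For nominal covariates, the user also specifies which levels may be merged. The main theoretical result of that thesis is that the associated decision problem is NP-complete [Kon26, Lem. 3.8].

The proof there encodes the partition problem in the level counts, and evaluates entropies in both directions of the reduction. Earlier, Kovačević, Stanojević, and Šenk [KSŠ12, Thm. 3] and Cicalese, Gargano, and Vaccaro [CGV18, Lem. 1] used 3-partition to show that maximising entropy over a fixed number of groups is strongly NP-hard. Their argument adapts to lumping (see remark 3.7), and is the shortest earlier route we know of. All of these proofs use the entropy to force a balanced division of numbers.

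We observe that the entropy is not needed for hardness. The threshold limits the number of lumps, and the preferences prevent certain pairs from sharing one. Together, these constraints describe a graph colouring. We can therefore set the target to zero and observe each level once, which removes both the entropy calculations and the numerical weights.

This proof also relies on less. Karp [Kar72] obtains the hardness of partition from that of colouring through three further reductions, and the strong hardness of 3-partition needs its own chain of reductions [GJ79, Sec. 4.2.2]. Appendix A.1 shows that even colouring can be bypassed, in one paragraph, by starting from satisfiability.

The ingredients are familiar. Davidson and Ravi [DR05] use colouring to show that clustering with forbidden pairs is hard when the number of clusters is bounded. Padding with isolated vertices is the folklore reduction to equitable colouring (for that problem, see [BF05]). Partitions of graphs into cliques of restricted sizes were studied by Hell and Kirkpatrick [HK84]. Our contribution is to apply these ideas to lumping and to supply the verification of membership in NP, which [Kon26] asserts without proof.

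Section 2 collects the definitions and the one result we cite for the main theorem. Section 3 states and proves that theorem. Appendix A, on which the proof does not depend, treats a different starting problem and other ways of writing the target.

## 2 Theoretical Background

### 2.1 Lumping

We follow the terminology of [Kon26]. Let $L$ be a finite set of *levels*, and let $X_1,\dots,X_n\in L$ be a sample, with $n\ge 1$. Each $l\in L$ has a *preference set* $P_l\subseteq L$ containing $l$. For $A\subseteq L$, write $D(A)$ for the number of indices $j$ with $X_j\in A$.

**Definition 2.1.** A *lumping* is a partition $L'$ of $L$, and its parts are called *lumps*. It is *valid* for a threshold $q\in\mathbb N$ if every lump $A$ satisfies:

1. the *threshold constraint*, $D(A)\ge q$;
2. the *preference constraint*, $a\in P_b$ for all $a,b\in A$.

### 2.2 Information Theory

Logarithms are natural, and we use the conventions $0\log 0=0$ and $0^0=1$.

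**Definition 2.2.** The *empirical entropy* of a lumping $L'$ is

$$
\hat H^{L'}_{\mathrm{emp}}:=-\sum_{A\in L'}\frac{D(A)}{n}\log\frac{D(A)}{n}
=\frac1n\log\frac{n^n}{\prod_{A\in L'}D(A)^{D(A)}}. \tag{2.1}
$$

Since $D(A)\le n$ for every lump, it is non-negative.

### 2.3 Graph Colouring

Graphs are finite and simple. A set of vertices is *independent* if it contains no edge. A *$k$-colouring* divides the vertices into $k$ independent sets, some of which may be empty.

**Theorem 2.3** ([Kar72, Main Theorem, Prob. 12]). *Given a graph $G$ with $t$ vertices and an integer $1\le k\le t$, it is NP-hard to decide whether $G$ has a $k$-colouring.*

## 3 The Unsupervised Problem

### 3.1 Problem Formalisation

**Problem 3.1** ([Kon26, Prob. 3.7]). The input consists of levels $L$ with their preference sets, a sample $X_1,\dots,X_n\in L$, a threshold $q\in\mathbb N$, and a target $H$. Decide whether some valid lumping $L'$ has $\hat H^{L'}_{\mathrm{emp}}\ge H$.

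*Remark* 3.2. The thesis does not specify how the real number $H$ is written down, and its proof uses $H=\log 2$. Accordingly, we take $H=\log(u/v)$, with positive integers $u$ and $v$ given in binary. Appendix A.2 extends the theorem to targets given as a rational number of nats or bits.

### 3.2 Characterisation

**Theorem 3.3.** *Problem 3.1 is NP-complete. It is NP-hard even when $H=0$ and every level is observed exactly once.*

*Proof.* For membership in NP, use the lumping as the certificate. Its validity can be checked directly. By equation (2.1), it reaches the target if and only if

$$
(vn)^n\ \ge\ u^n\prod_{A\in L'}D(A)^{D(A)}.
$$

Both sides are integers no larger than $(uvn)^n$. The input lists all $n$ observations, so both can be computed in polynomial time.

For hardness, let $G$, $t$, and $k$ be as in theorem 2.3. Add $(k-1)t$ isolated vertices to $G$, and take all $kt$ vertices as the levels. Let $P_l$ consist of the levels not adjacent to $l$, observe each level once, and set $q=t$ and $H=0$. This takes polynomial time. Every lumping reaches the target, so the instance asks whether $L$ can be partitioned into independent sets of size at least $t$.

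Such a partition has at most $kt/t=k$ parts, so it gives a $k$-colouring of $G$. Conversely, given a $k$-colouring of $G$, fill each of its $k$ classes up to size $t$ with added vertices. This uses exactly the $kt-t$ vertices available, and the classes remain independent. $\square$

*Remark* 3.4. The reduction in [Kon26] turns a partition instance $a_1,\dots,a_s$ into a sample of length $\sum_i a_i$, which can be exponential in the size of that instance. It is thus polynomial only if the sample is replaced by a table of counts in binary. Our reduction is polynomial under either convention.

We claim membership in NP only for a listed sample, as in the statement of the problem. With binary counts, the integers above can have exponentially many digits. See [KSŠ12, Sec. III] and [ESY14] for the difficulty this causes.

### 3.3 Feasibility

Since the target played no part in the reduction, the same proof limits what heuristics can achieve.

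**Corollary 3.5.** *Deciding whether a valid lumping exists is NP-complete. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a valid lumping whenever one exists.*

*Proof.* The first statement is the case $H=0$ of theorem 3.3. An algorithm as in the second statement would decide existence: run it for its time bound and check the output. $\square$

*Remark* 3.6. This gives [Kon26, Lem. 3.13 and Cor. 3.14]. The thesis derives these from its partition reduction, but on those instances the lumping $\{L\}$ is always valid, so a different argument is needed. Attaching arbitrary outcomes to our sample shows that the nominal supervised problems [Kon26, Probs. 4.1 and 4.4], which have the same constraints, are NP-hard as well.

*Remark* 3.7. Our reduction uses the preference sets. Problem 3.1 is also hard when every $P_l$ equals $L$, by the following adaptation of the argument in [KSŠ12; CGV18].

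The strong hardness of 3-partition [GJ79, Sec. 4.2.2] implies that it is NP-hard to decide whether positive integers $a_1,\dots,a_s$, written in unary and with sum $kB$, can be divided into $k$ groups of sum $B$. Observe level $i$ exactly $a_i$ times, and set $q=B$ and $H=\log k$. The threshold allows at most $k$ lumps. The target requires at least $k$, since $j$ lumps have entropy at most $\log j$. Hence every solution has $k$ lumps of $B$ observations each, and any such lumping has entropy $\log k$.

## 4 Conclusion

With a listed sample and a target of the form $\log(u/v)$, nominal lumping has been shown to be NP-complete by one integer comparison and one padding argument. The constraints alone account for the hardness. This explains why the difficulty carries over to the supervised objectives, and why polynomial-time heuristics must sometimes miss a valid lumping unless $\mathrm P=\mathrm{NP}$.

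## A Variations

### A.1 Satisfiability

The NP-hardness of problem 3.1 can also be obtained directly from that of satisfiability in conjunctive normal form [Coo71; Kar72]. The construction is modelled on the standard reduction to list colouring of complete bipartite graphs (for that problem, see [JS97]).

**Lemma A.1.** *Satisfiability reduces in polynomial time to problem 3.1 with $H=0$.*

*Proof.* Take one level for each variable, one for each of its two literals, and one for each clause, giving $m$ levels in total. Two distinct levels may be lumped exactly when they are:

- a variable and one of its literals;
- a clause and a literal that it contains; or
- two clauses.

Observe each literal $m$ times and every other level once, and set $q=m$. A lump then meets the threshold if and only if it contains a literal.

Given a satisfying assignment, start a lump at each literal. Put each variable with its false literal and each clause with one of its true literals. This lumping is valid.

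Conversely, in a valid lumping each variable shares its lump with exactly one of its literals. Make that literal false and the other true. Each clause shares its lump with a literal that it contains. That literal is true, because no lump contains both a clause and a variable. $\square$

### A.2 Choice of Units

If the target is a rational number of nats or bits, the reduction is unchanged, since it uses $H=0$. Only the comparison of a given lumping's entropy with the target is affected. For this we use two known results. For a fraction in lowest terms, write $h(a/b):=\log\max(|a|,|b|)$.

**Theorem A.2** ([ESY14, Props. 3.5 and 3.7(2)]).

1. *The logarithm of a positive integer $a$ can be computed to within $2^{-j}$ in time polynomial in $j$ and $\log a$.*
2. *Two products of a fixed number of powers, with positive integer bases and exponents given in binary, can be compared in polynomial time.*

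**Theorem A.3** ([NW96, Thm. 5(2)], with $D=1$ and $E=e$). *Let $\alpha>1$ and $\beta$ be rational, and let $T\ge\max(h(\alpha),1,e|\beta|)$. Then*

$$
|\beta-\log\alpha|\ \ge\ \exp\bigl(-105500\,T\,(h(\beta)+\log T+1)\bigr).
$$

**Lemma A.4.** *Problem 3.1 remains NP-complete if the target is $H=u/v$ or $H=(u/v)\log 2$, with integers $u$ and $v\ge1$ given in binary.*

*Proof.* Given a lumping, compute $a=n^n$ and $b=\prod_{A\in L'}D(A)^{D(A)}$. Its entropy is $\frac1n\log(a/b)$, and $1\le b\le a$. The comparison is immediate if $u\le0$ or $a=b$, so assume $u>0$ and $a>b$.

For $H=(u/v)\log2$, the target is reached if and only if $a^v\ge b^v2^{un}$. Theorem A.2(2) decides this in polynomial time.

For $H=u/v$, reject if $H\ge n$, since the entropy is at most $\log n$. Otherwise, apply theorem A.3 with $\alpha=a/b$, $\beta=nH$, and $T=3n^2$. It gives

$$
|\log a-\log b-nH|\ge 2^{-p}
$$

for an explicit integer $p$ that is polynomial in the input length. By theorem A.2(1), we can compute $\log a$ and $\log b$ to within $2^{-p-2}$ in polynomial time. This determines the sign of $\log a-\log b-nH$, and hence whether the target is reached. $\square$
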